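# One Poison, Many Victims: Exact Thresholds for Joint Model-Targeted Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Poison posted on the web is scraped by many learners, each of whom mixes it with different clean data. We ask whether one poisoning set can send each of $K$ victims to a separate target model, and at what poisoning ratio. For linear classifiers with unconstrained features and independent targets, we determine the threshold exactly, outside a borderline case. It depends on the data only through a weighted directed graph on the victims. If the victims share a loss, a cycle of positive weight defeats every budget, whereas a finite budget suffices when all cycles are negative. For SVMs the threshold is the weight of the heaviest path. For logistic regression it is the value of a convex program in $K+1$ scalars, and softmax regression reduces exactly to a scalar-output problem. Victims that are individually free to poison can be arbitrarily expensive together. In contrast, victims with essentially different losses can be sent to any independent targets, even if their clean data coincide.

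## 1 Introduction

A model-targeted attack adds training points so that retraining returns a parameter chosen by the attacker. Lu, Kamath and Yu (2023) showed that such attacks have a sharp threshold. For logistic regression with target $w$ and clean gradient $g$ at $w$, the critical ratio of poisoned to clean data is
$$\max\{\langle w,g\rangle,0\}\,/\,\mathscr W(1/e), \tag{1}$$
where $\mathscr W$ is Lambert's function.

Their motivating attacker leaves poison on the web to be scraped, a threat known to be practical (Carlini et al., 2024). Such an attacker does not choose who collects the poison. It may want different outcomes for different victims, or want to harm one learner while leaving another untouched. We therefore ask: *when can a single poisoning set give every victim its own target, and how large must the set be?*

Applying (1) to each victim gives a lower bound. It gives no upper bound, since the poison meant for one victim disturbs all the others. We show that this interference is captured exactly by the $K^2$ inner products between targets and clean gradients.

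Our contributions are the following:

- We define joint poisoning reachability, find its threshold for a broad class of margin losses and for softmax regression, and determine when the threshold is finite.
- We evaluate the threshold for SVMs and logistic regression. The logistic case rests on a convexity property of relative entropy, and yields an attack that puts almost all of its mass on one point.
- We identify a second phase transition, at which the budget diverges, and compute its leading constant.
- We show that shrinking the targets, which makes any decision boundary free for one victim, need not help against several.

## 2 Background

Model-targeted attacks were developed by Koh et al. (2022) and Suya et al. (2021). The constant $\mathscr W(1/e)$ appeared earlier in the teaching dimension of logistic regression (Liu and Zhu, 2016). Besides (1), Lu et al. (2023) proved a necessary condition for $c$ classes, which Xu et al. (2025) use to assess targeted attacks. All of these works have one victim. Sanderson et al. (2026) consider the reverse situation of several attackers and one victim.

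The closest setting is classroom teaching, where one set or stream of examples must teach a *common* target to heterogeneous learners (Zhu et al., 2017; Yeo et al., 2019). Lopes and Melo (2019) show that this can be impossible for inverse reinforcement learners, and mention simultaneous attacks as an application. We know of no earlier threshold for separate targets.

**Connection with Mechanism Design:** Victims with a common loss all add the same convex function to their objectives, just as agents face a common price schedule. Our cycle condition is then cyclic monotonicity, and its necessity is classical (Rockafellar, 1966; Rochet, 1987). Heaviest paths likewise give the least envy-free subsidies (Halpern and Shah, 2019). The classical converses construct an *arbitrary* convex function. Our attacker can only build an empirical risk for the given loss, and pays for its mass. Remark 1 shows that this restriction matters.

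## 3 Theoretical Results

**Notation and Preliminaries.** We first consider binary labels, absorbed into the feature $x\in\mathbb R^d$. Given a finitely supported poisoning distribution $\nu$ and a ratio $\varepsilon>0$, victim $k\in\{1,\dots,K\}$ minimizes
$$L_k(w)+\varepsilon\,\mathbb E_{x\sim\nu}\,l_k(w^\top x).$$
The convex function $L_k$ contains its clean risk and any regularizer, and absorbs differences in sample size. Its target is $w_k$, and $g_k:=\nabla L_k(w_k)$. If $L_k$ is not differentiable at $w_k$, we fix a subgradient $g_k$; the attacker may then optimize over this choice.

We assume that each loss $l$ is convex, that $l(t)-\max\{0,-t\}$ is nonnegative and bounded, and that $l'(0+)<0$. The hinge and logistic losses qualify. A *response* is a pair $(t,q)$ with $q\in-\partial l(t)$. Thus $q\in[0,1]$, with $q\to1$ as $t\to-\infty$ and $q\to0$ as $t\to\infty$.

If $l_j(t)=\lambda l_k(t/\lambda)+\text{const}$ for some $\lambda>0$, we call $l_j$ a *dilation* of $l_k$. Rescaling victim $j$'s parameter and objective then makes the two losses equal. We assume this has been done, so any two losses are either equal or not dilations of each other. Proofs are in Appendix A.

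### 3.1 Joint Poisoning Reachability

**Definition 1.** The targets are *jointly $\varepsilon$-reachable* if there are $\nu$ and slopes $q_k\in-\partial l_k(w_k^\top x)$ such that
$$g_k=\varepsilon\,\mathbb E_\nu[q_k\,x]\qquad\text{for all }k. \tag{2}$$

Each $w_k$ is then a global minimizer for victim $k$, and the only one if $L_k$ is strictly convex.

Add a root vertex $0$ with $g_0=0$ and $q_0=0$. The *interference graph* has an edge $k\to j$ for every $j\ge1$ and $k\in\{0,\dots,K\}\setminus\{j\}$, of weight
$$D_{kj}:=\langle w_j,\;g_j-g_k\rangle .$$
There are $K^2$ edges, and formula (1) sees only those leaving the root. A directed cycle is *homogeneous* if all its victims use the same loss.

Let $\mathbb A$ be the set of $D\in\mathbb R^{K^2}$ for which some finitely supported random tuple of responses $(t_k,q_k)_{k=1}^K$ satisfies
$$D_{kj}\le\mathbb E[t_j(q_j-q_k)]\qquad\text{on every edge.} \tag{3}$$
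This set is convex, is closed downwards, and contains $0$. It involves neither the data nor the dimension. Define
$$\tau(D):=\inf\{\varepsilon>0: D/\varepsilon\in\mathbb A\}.$$

### 3.2 Scalar Output Linear Models

**Theorem 1 (Joint threshold).**

(a) *If $\varepsilon<\tau(D)$, the targets are not jointly $\varepsilon$-reachable.*

(b) *If some homogeneous cycle has positive weight, then $\tau(D)=\infty$.*

(c) *If every homogeneous cycle has negative weight, then $\tau(D)<\infty$. If moreover the targets are linearly independent, they are jointly $\varepsilon$-reachable for every $\varepsilon>\tau(D)$.*

If the losses are pairwise different, there are no homogeneous cycles, so *every* independent tuple is reachable with a finite budget. For instance, an SVM and a logistic regression trained on the same clean data can be sent to any two independent parameters. Diversity among learners thus removes an obstruction to the attacker.

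For a common loss the threshold can be made explicit. Let $\Lambda(D)\ge0$ be the largest weight of a simple directed path, where a single vertex counts as a path of weight zero.

**Corollary 1 (SVM).** *If all victims use the loss $l$, then $\tau(D)\ge\Lambda(D)/l(0)$. For the hinge loss, if no cycle has positive weight, then*
$$\tau(D)=\Lambda(D).$$

For the logistic loss, the randomness in (3) turns out to be unnecessary.

**Theorem 2 (Logistic regression).** *Let all victims use the logistic loss. Then $\tau(D)$ is the infimum of those $\varepsilon>0$ for which some $t\in[0,\infty)^K$ satisfies*
$$\varepsilon\,t_j\left(\frac1{1+e^{t_j}}-\frac1{1+e^{t_k}}\right)\ge D_{kj}\qquad\text{on every edge}, \tag{4}$$
*where $t_0=\infty$. These constraints are convex in the variables $\varepsilon$ and $u_j=\varepsilon H\big(1/(1+e^{t_j})\big)$, where $H$ is the binary entropy.*

For $K=1$ we recover (1), since $\max_t t/(1+e^t)=\mathscr W(1/e)$.

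In the next two examples $D_{0j}=0$ for all $j$, so each victim alone has threshold zero. Every such $D$ arises from clean data. Indeed, choose independent targets and solve for the $g_k$. Then Theorem 1, applied with $K=1$ and $\varepsilon=1$ to $-g_k$, supplies a distribution whose risk has (sub)gradient $g_k$ at $w_k$.

**Example 1 (Two free victims).** Let $D_{12}=1$ and $D_{21}=-1-\delta$. For $\delta>0$, two SVMs have threshold $1$. For two logistic regressions, (4) forces $t_2<t_1\le(1+\delta)t_2$. Equality on the right is best, so
$$\frac1\tau=\max_{t>0}\ t\left(\frac1{1+e^t}-\frac1{1+e^{(1+\delta)t}}\right).$$
This gives $\tau\approx4.8$ at $\delta=1$, and $\tau\to\infty$ as $\delta\downarrow0$. For $\delta<0$, neither pair is reachable with any budget.

**Example 2 (Subgroups do not predict the cost).** Let $D_{j,j+1}=1$ for $1\le j<K$, and give all other edges between victims weight $-K$. For SVMs, every pair has threshold at most $1$, while the whole group has threshold $K-1$. Now also set $D_{K1}=1$. Every proper subgroup remains reachable, but the whole group is not.

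**Example 3 (Sparing a bystander).** Suppose two victims share a loss, and victim 2 must stay at its clean optimum $w_2$, so $g_2=0$. The only cycle has weight
$$\langle w_1-w_2,g_1\rangle\ge L_1(w_1)-L_1(w_2).$$
Hence victim 1 cannot be given a model that is worse, on its clean objective, than the bystander's. Conversely, every $w_1$ independent of $w_2$ with $\langle w_1-w_2,g_1\rangle<0$ can be induced without moving the bystander.

**Remark 1 (Dependent targets).** Suppose $K\le d$ and the $L_k$ are continuously differentiable. Under the cycle condition of Theorem 1(c), for each $\varepsilon>\tau(D)$ there are jointly $\varepsilon$-reachable tuples arbitrarily close to the targets, even if the targets are dependent. Some restriction on $K$ is needed: there are six victims in $\mathbb R^2$, with a common loss and all cycles negative, whose targets no budget reaches.

### 3.3 Multiple Output Linear Models

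Now let all victims use the cross-entropy loss with $c$ classes. To remove the shift invariance of softmax, parameters are $d\times c$ matrices with rows in $\mathbb V=\{h\in\mathbb R^c:\sum_ah_a=0\}$. Write $W_k$ for the targets and $G_k$ for the clean gradients. Condition (2) becomes
$$G_k=\varepsilon\,\mathbb E_\nu[x(y-p_k)^\top],\qquad p_k=\mathrm{softmax}(W_k^\top x),$$
where $y$ is one-hot. Put $D_{kj}=\langle W_j,G_j-G_k\rangle$, with $G_0=0$. We call the targets *independent* if $x\mapsto(W_k^\top x)_k$ maps onto $\mathbb V^K$. This holds generically when $K(c-1)\le d$.

**Theorem 3 (Multiclass).** *Let $\tau_c(D)$ be the threshold for $K$ scalar-output victims with the common loss*
$$l_c(t)=\ln\big(1+(c-1)e^{-t}\big).$$
*Then Theorem 1 holds for softmax victims, with $\tau_c$ in place of $\tau$ and with every cycle homogeneous. Moreover $\tau_c(D)\ge\Lambda(D)/\ln c$. For fixed $D$ with all cycles negative, $\tau_c(D)\ln c\to\Lambda(D)$ as $c\to\infty$.*

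Thus only the traces of the matrices $W_j^\top G_k$ matter. For $K=1$, $\tau_c$ is the multiclass bound of Lu et al. (2023).

### 3.4 A Second Phase Transition

As a cycle weight crosses zero, the SVM threshold jumps from a finite value to infinity. The cross-entropy threshold instead diverges, at a rate governed by a constant of Reeb and Wolf (2015):
$$N_c:=\max_{0<q<1/2}q(1-q)\ln^2\frac{(c-1)(1-q)}q,\qquad N_2\approx0.439 .$$

**Theorem 4 (Divergence).** *Fix $c\ge2$. Suppose $D^\circ$ has exactly one cycle $C$ of weight zero, all its other cycles are negative, and $S:=\sum_{e\in C}(D^\circ_e)^2>0$. If $D\to D^\circ$ with $\delta:=-\sum_{e\in C}D_e>0$, then*
$$\tau_c(D)=(1+o(1))\,\frac{S}{2N_c\,\delta}.$$

### 3.5 Scaling the Targets

Lu et al. (2023) observed that (1) tends to zero as $w$ shrinks, although the classifier does not change. With several victims, shrinking helps only under a combinatorial condition. For distinct victims put
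$$B_{kj}:=\langle w_j,\nabla L_j(0)-\nabla L_k(0)\rangle,$$
and draw an *arc* $k\to j$ when $B_{kj}\ge0$.

**Theorem 5 (Decision boundaries).** *Let the victims share a margin loss, let the $L_k$ be continuously differentiable, and let the $w_k$ be linearly independent.*

(a) *If the arcs contain no cycle, then for every $\varepsilon>0$ there are $s_k>0$ such that $(s_kw_k)_k$ is jointly $\varepsilon$-reachable.*

(b) *Suppose $L_1$ is strictly convex and every $L_k-L_1$ is affine. If the arcs contain a cycle, then no tuple $(s_kw_k)_k$ with all $s_k>0$ is reachable with any budget.*

The assumption in (b) holds for logistic victims who share their features and a ridge penalty but hold different labels, because $l(-t)=l(t)+t$. For them, a tuple of independent decision boundaries is either free or impossible. The choice of multipliers in (a) follows the idea of Afriat (1967).

## 4 Constructing the Poison

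Our proofs suggest a joint form of gradient canceling. We state it for logistic victims satisfying the hypotheses of Theorem 1(c). Let $v_1,\dots,v_K$ satisfy $w_k^\top v_j=1$ for $k=j$ and $w_k^\top v_j=0$ otherwise.

> **Algorithm 1.** Input: targets, clean gradients, and a ratio $\varepsilon>\tau(D)$.
> 1. Choose $\varepsilon'\in(\tau(D),\varepsilon)$, and find $t$ satisfying (4) strictly at $\varepsilon'$.
> 2. Put mass $\varepsilon'$ on the single point $\sum_jt_jv_j$.
> 3. For $R=1,2,4,\dots$, form the points (7)–(9) of Appendix A. By linear programming, find the least total mass on them that cancels the remaining gradients.
> 4. Stop when this mass is at most $\varepsilon-\varepsilon'$. Put any unused mass on $x=0$.

**Proposition 1.** *Algorithm 1 terminates, and the mass in step 3 is $O(1/R)$. Moreover, for logistic or softmax victims satisfying the hypotheses of Theorem 1(c), every $\varepsilon$ above the threshold has the following property. For all large $n$, some multiset of at most $\varepsilon n$ points, each of weight $1/n$, reaches the targets exactly.*

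**Remark 2 (Computing other thresholds).** Fix the marginal law of each victim's response in (3). By the rearrangement inequality, $\mathbb E[t_jq_k]$ is smallest when the two responses move together along their monotone curves. The quantile coupling achieves this on all edges at once. We may therefore give each edge its own coupling of the marginals without changing $\mathbb A$. With $m$ candidate responses per victim, this gives a linear program with $O(K^2m^2)$ variables instead of $m^K$. Under the cycle condition of Theorem 1(c), its value tends to $\tau(D)$ as the candidates become dense, because the inequalities can be taken strict (Lemma 2).

## 5 Conclusion and Future Work

The cost of poisoning many linear classifiers with one set is governed by a graph of inner products. Its cycles decide whether the attack is possible, and its edge weights give the exact budget.

Our lower bounds hold on any feature domain, including that of a shared frozen feature map. Our attacks require unconstrained features, no intercept, and knowledge of the clean gradients. We have not settled the borderline cases $\varepsilon=\tau(D)$ and cycles of weight exactly zero. Finding the threshold when the victims outnumber the dimensions is a natural next step, since Remark 1 shows that new obstructions appear there.

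## A Proofs

### A.1 The joint threshold

For a loss $l$ and $q\in[0,1]$, put $H(q):=\inf_t\{l(t)+tq\}\in[0,l(0)]$. For the logistic loss this is the binary entropy, in nats.

**Lemma 1.** *If the victims share the loss $l$ and $D/\varepsilon\in\mathbb A$, there are $u_0,\dots,u_K\in[0,\varepsilon l(0)]$ with $D_{kj}\le u_j-u_k$ on every edge.*

*Proof.* A response satisfies $H(q_j)=l(t_j)+t_jq_j$, while $H(q_k)\le l(t_j)+t_jq_k$. Hence
$$t_j(q_j-q_k)\le H(q_j)-H(q_k). \tag{5}$$
Take $u_j=\varepsilon\,\mathbb EH(q_j)$. ∎

Conversely, suppose no cycle is positive, and let $u_j$ be the largest weight of a path ending at $j$. Removing cycles from a walk does not decrease its weight, so
$$u_0=0,\qquad 0\le u_j\le\Lambda(D),\qquad D_{kj}\le u_j-u_k. \tag{6}$$

**Lemma 2.** *If every homogeneous cycle is negative, then $\tau(D)<\infty$, and $D/\varepsilon\in\operatorname{int}\mathbb A$ for all $\varepsilon>\tau(D)$.*

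*Proof.* Suppose $D$ lies outside the nonempty open convex cone $\bigcup_{\varepsilon>0}\varepsilon\operatorname{int}\mathbb A$. Separation gives $\gamma\ne0$ with $\langle\gamma,D\rangle\ge0$ and $\langle\gamma,\cdot\rangle\le0$ on $\mathbb A$. Since $\mathbb A$ is closed downwards, $\gamma\ge0$.

For $q\in(0,1)$ choose a response $(T_j(q),q)$ of $l_j$, making the same choice for equal losses. Each $T_j$ is nonincreasing, and it is positive for small $q$ because $l_j'(0+)<0$. For all $q_1,\dots,q_K\in(0,1)$,
$$\sum_{k\to j}\gamma_{kj}T_j(q_j)(q_j-q_k)\le0 .$$
Taking all $q_j$ equal and small shows that $\gamma_{0j}=0$ for every $j$.

Let $q$ be a common continuity point of the $T_j$; all but countably many points qualify. Substitute $q_j=q+\eta s_j$, divide by $\eta$, and let $\eta\downarrow0$. This gives $\sum\gamma_{kj}T_j(q)(s_j-s_k)\le0$ for every $s\in\mathbb R^K$. Therefore $\gamma_{kj}T_j(q)$ is a circulation: inflow equals outflow at every vertex.

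Fix one small such $q^\circ$, and put $z_j=T_j(q^\circ)>0$. Since $\gamma_{kj}z_j$ is a nonnegative circulation, the support of $\gamma$ is a disjoint union of strongly connected components.

Fix a component and a common continuity point $q$, and let $\lambda$ be the minimum of $T_j(q)/z_j$ over the component. Then $\gamma_{kj}(T_j(q)-\lambda z_j)$ is a nonnegative circulation on it. A minimizing vertex has no inflow, hence no outflow, so its out-neighbors are also minimizers. By strong connectivity, $T_j(q)/z_j$ is the same for all $j$ in the component.

For almost every $t$, the number $-l_j'(t)$ is the Lebesgue measure of $\{q:T_j(q)>t\}$. The losses in the component are therefore dilations of each other, and hence equal. In particular $z$ is constant on the component. Thus $\gamma$ is itself a circulation, and is a nonzero nonnegative combination of homogeneous cycles. This gives $\langle\gamma,D\rangle<0$, a contradiction.

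So $D/\varepsilon_1\in\operatorname{int}\mathbb A$ for some $\varepsilon_1$, and for all larger $\varepsilon_1$ because $0\in\mathbb A$. Given $\varepsilon>\tau(D)$, take such an $\varepsilon_1>\varepsilon$, and take $\varepsilon_0<\varepsilon$ with $D/\varepsilon_0\in\mathbb A$. Then $D/\varepsilon$ lies strictly between a point of $\mathbb A$ and an interior point, so it is interior. ∎

Let $\Gamma(x)=(q_kx)_k$ be the tuple of negative gradients at a point $x$, and let $\mathbb G$ be the convex hull of all such tuples. In the multiclass case, use $\Gamma(x,y)=(x(y-p_k)^\top)_k$. Reachability means $g/\varepsilon\in\mathbb G$, where $g$ is the tuple of clean gradients.

Let $\mathcal D$ be the linear map from gradient tuples to edge weights, with the targets fixed. We use the standard fact that if $g^R\in\mathbb G$ and $g^R/R\to r$ as $R\to\infty$, then $r$ belongs to the recession cone of $\operatorname{cl}\mathbb G$. This cone is closed and convex.

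**Lemma 3.** *Suppose that*

(i) *each element of $\mathbb A$ is entrywise at most $\mathcal D(g')$ for some $g'\in\mathbb G$, and*

(ii) *each $r$ with $\mathcal D(r)\le0$ is a recession direction of $\operatorname{cl}\mathbb G$.*

*Then $\mathcal D^{-1}(\operatorname{int}\mathbb A)\subseteq\operatorname{int}\mathbb G$.*

*Proof.* If $\mathcal D(g)\in\mathbb A$, choose $g'$ by (i). Then $\mathcal D(g-g')\le0$, so $g\in\operatorname{cl}\mathbb G$ by (ii). The open set $\mathcal D^{-1}(\operatorname{int}\mathbb A)$ thus lies in $\operatorname{int}\operatorname{cl}\mathbb G$, which equals $\operatorname{int}\mathbb G$ by convexity. ∎

**Proof of Theorem 1.** With $t_j=w_j^\top x$, we have $\mathcal D(\Gamma(x))_{kj}=t_j(q_j-q_k)$. Hence (2) implies $D/\varepsilon\in\mathbb A$, which proves (a). For (b), apply Lemma 1 to the victims on the cycle and sum around it.

For (c), by Lemmas 2 and 3 it suffices to verify (i) and (ii) for independent targets. Take $v_j$ as in Section 4. Any tuple of responses is realized by $x=\sum_jt_jv_j$, which gives (i).

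For (ii), let $k\ne j$ be victims. Let $\xi$ range over a basis of the orthogonal complement of the targets, together with its negatives. Consider the points
$$x=Rv_j-\sqrt R\,v_k+\sqrt R\sum_{i\ne j,k}v_i, \tag{7}$$
$$x=-Rv_j-\sqrt R\sum_{i\ne j}v_i, \tag{8}$$
$$x=R\xi-\sqrt R\,v_k+\sqrt R\sum_{i\ne k}v_i. \tag{9}$$
In each case put $r=\lim_{R\to\infty}\Gamma(x)/R$.

- In (7), $q_k\to1$ and all other slopes tend to $0$. So $r_k=v_j$ and the other components vanish. Hence $\mathcal D(r)$ is $-1$ on the edge $k\to j$ and zero elsewhere.
- In (8), all slopes tend to $1$, so $r_i=-v_j$ for all $i$. Hence $\mathcal D(r)$ is $-1$ on the edge $0\to j$ and zero elsewhere.
- In (9), $r_k=\xi$ and the other components vanish.

The kernel of $\mathcal D$ consists of the tuples whose components are orthogonal to all targets. It is generated, as a cone, by the directions from (9). The three families therefore generate $\{r:\mathcal D(r)\le0\}$. ∎

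**Proof of Corollary 1.** Summing Lemma 1 along a path gives the lower bound. For the hinge loss, $l(0)=1$, and $(1,q)$ is a response for every $q\in[0,1]$. Given $\varepsilon>\Lambda(D)$, use $t_j=1$ and $q_j=u_j/\varepsilon$, with $u$ from (6). ∎

### A.2 Logistic regression

For $u\in[0,\ln2]$ and $v\in(0,\ln2]$, let $a,b\in[0,\frac12]$ have binary entropies $u,v$. Put
$$\Phi(u,v):=(b-a)\ln\frac{1-b}b .$$
Since $\Phi=v-u-\mathrm{KL}(a\|b)$, the next lemma says that binary relative entropy is jointly convex in the two entropies. It plays the role that Mrs. Gerber's lemma (Wyner and Ziv, 1973) plays in information theory.

**Lemma 4.** *$\Phi$ is concave.*

*Proof.* By continuity it suffices to treat $a,b\in(0,\frac12)$. Write
$$s=\ln\tfrac{1-a}a,\qquad t=\ln\tfrac{1-b}b,\qquad f(q)=q(1-q)\ln\tfrac{1-q}q .$$
Then $db/dv=1/t$ and $dt/dv=-1/f(b)$, and similarly for $a$ and $s$. Hence $-\Phi_u=t/s$ and $-\Phi_v=(b-a)/f(b)-1$. Differentiating again,
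$$-\Phi_{uu}=\frac t{s^2f(a)},\qquad \Phi_{uv}=\frac1{s f(b)},\qquad -\Phi_{vv}=\frac{f(b)+f'(b)(a-b)}{t f(b)^2}.$$
Thus $\Phi_{uu}<0$, and the determinant of the Hessian is
$$\frac{f(b)+f'(b)(a-b)-f(a)}{s^2f(a)f(b)^2}.$$
The derivative $f'(q)=(1-2q)\ln\frac{1-q}q-1$ decreases on $(0,\frac12)$. So $f$ is concave there, and the determinant is nonnegative. ∎

**Proof of Theorem 2.** A solution of (4) shows that $D/\varepsilon\in\mathbb A$. Conversely, take random responses witnessing $D/\varepsilon\in\mathbb A$. Put $\hat q=\min\{q,1-q\}$ and $U_j=H(q_j)$, so that $U_0=0$. Then
$$t_j(q_j-q_k)\le|t_j|(\hat q_j-\hat q_k)=\Phi(U_k,U_j).$$
Indeed, if $t_j\ge0$, use $q_j=\hat q_j$ and $q_k\ge\hat q_k$. If $t_j<0$, use $1-q_j=\hat q_j$ and $1-q_k\ge\hat q_k$.

Jensen's inequality now gives $D_{kj}/\varepsilon\le\Phi(\mathbb EU_k,\mathbb EU_j)$. This is (4), for the margins $t_j\ge0$ whose entropies are $\mathbb EU_j$.

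Finally, (4) reads $\varepsilon\Phi(u_k/\varepsilon,u_j/\varepsilon)\ge D_{kj}$, on the domain $0<u_j\le\varepsilon\ln2$ with $u_0=0$. The left side is the perspective of a concave function, and is therefore concave. ∎

### A.3 Multiple classes

Let $F(t)=\mathrm{softmax}(te_1)$, with $F(\infty)=e_1$. Then $q(t):=1-F_1(t)=-l_c'(t)$. Write $\mathsf H$ for Shannon entropy. For the loss $l_c$ we have $H(q(t))=\mathsf H(F(t))$, and
$$\langle\ln F(t),F(t')-F(t)\rangle=t\,(q(t)-q(t')). \tag{10}$$

For each distribution $p$ on $c$ points, there is a unique $t(p)\in[0,\infty]$ with $\mathsf H(F(t(p)))=\mathsf H(p)$. We use the following result of Sakai and Iwata (2016, Lemma 6):
$$\sum_ap_a^\beta\le\sum_aF_a(t(p))^\beta\qquad\text{for all }\beta>0. \tag{11}$$

**Lemma 5.** *Let $p$ have full support, let $p'$ be any distribution, and put $t=t(p)$ and $t'=t(p')$. Then $\langle\ln p,p'-p\rangle\le t\,(q(t)-q(t'))$.*

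*Proof.* If $t=0$, both sides vanish. Otherwise, by continuity in $p'$, we may assume $0<t'<\infty$. Put $\beta=t'/t$. Gibbs' inequality and (11) give
$$\beta\langle\ln p,p'\rangle+\mathsf H(p')\le\ln\sum_ap_a^\beta\le\ln\sum_aF_a(t)^\beta=\beta\langle\ln F(t),F(t')\rangle+\mathsf H(F(t')).$$
The equality holds because $F(t')$ is proportional to $F(t)^\beta$. Hence $\langle\ln p,p'\rangle\le\langle\ln F(t),F(t')\rangle$. Add $\mathsf H(p)=\mathsf H(F(t))$ to the two sides and use (10). ∎

**Proof of Theorem 3.** Put $h_j=W_j^\top x$ and $p_0=y$. Then
$$\mathcal D(\Gamma(x,y))_{kj}=\langle h_j,p_k-p_j\rangle=\langle\ln p_j,p_k-p_j\rangle .$$
By Lemma 5, this is at most $t_j(q_j-q_k)$ for the responses with $t_j=t(p_j)$. This proves part (a). Part (b) and the finiteness in part (c) concern only $\tau_c$, so they follow from Theorem 1. It remains to verify the hypotheses of Lemma 3.

By independence, there are linear maps $V_j:\mathbb V\to\mathbb R^d$ such that $W_k^\top V_j$ is the identity for $k=j$ and zero otherwise. Given responses $(t_j,q_j)$, take $y=e_1$ and $x=\sum_jt_jV_j(e_1-\mathbf 1/c)$. Then $p_j=F(t_j)$, and (10) gives (i).

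For (ii), let $h\in\mathbb V$ have a unique largest coordinate $a$. Let $b\ne a$, and put $Z=h(e_a-e_b)^\top$. Take $x=RV_jh+O(\sqrt R)$, so that $p_j\to e_a$. Through the maps $V_i$ with $i\neq j$, the lower-order term can send each other $p_i$ to any vertex of the simplex. We obtain three kinds of recession direction $r$:

- Take $y=e_a$, $p_k\to e_b$ for one $k\ne j$, and all other $p_i\to e_a$. Then $r_k=V_jZ$, and the other components vanish.
- Take $y=e_b$ and all $p_i\to e_a$. Then $r_i=-V_jZ$ for all $i$.
- Take instead $x=R\xi+O(\sqrt R)$, where $W_i^\top\xi=0$ for all $i$. Take $y=e_a$, one $p_k\to e_b$, and all other $p_i\to e_a$. Then $r_k=\xi(e_a-e_b)^\top$, and the other components vanish.

We claim that the closed convex cone generated by the matrices $Z$ is $\{M\in\mathbb V\otimes\mathbb V:\operatorname{tr}M\ge0\}$. Every $Z$ has positive trace. Let $A\in\mathbb V\otimes\mathbb V$ belong to the dual cone. By continuity, $h^\top A(e_a-e_b)\ge0$ whenever $a$ is a largest coordinate of $h$. If both $a$ and $b$ are largest, exchanging them gives equality.

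Such $h$ span $\{h\in\mathbb V:h_a=h_b\}$. Hence $A(e_a-e_b)=\lambda_{ab}(e_a-e_b)$ with $\lambda_{ab}\ge0$. The identity $(e_a-e_b)+(e_b-e_{b'})=e_a-e_{b'}$ forces all $\lambda_{ab}$ to agree. The dual cone thus consists of the nonnegative multiples of the identity, which proves the claim.

Now let $\mathcal D(r)\le0$, and put $M_{kj}=W_j^\top r_k$. Then $\operatorname{tr}M_{jj}\le0$ and $\operatorname{tr}(M_{kj}-M_{jj})\ge0$. We can write
$$r_k=\sum_jV_j(M_{kj}-M_{jj})+\sum_jV_jM_{jj}+\Xi_k,$$
where $W_i^\top\Xi_k=0$ for all $i$. By the claim, the three terms lie in the closed cones generated by the three kinds of direction. This proves (ii).

Corollary 1 gives $\tau_c\ge\Lambda/\ln c$. For the limit, fix $z>\Lambda(D)$. Apply (6) after adding a small $\eta>0$ to every edge, and put $q_j=(u_j+\eta)/z\in(0,1)$ for $j\ge1$. Then $D_{kj}<z(q_j-q_k)$ on every edge. The corresponding margins are $t_j=\ln\frac{(c-1)(1-q_j)}{q_j}=\ln c+O(1)$. So $D/\varepsilon\in\mathbb A$ for $\varepsilon=z/\ln c$ and all large $c$. ∎

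**Proof of Theorem 4.** Write $N=N_c$ and $\varepsilon=\theta S/(2N\delta)$, with $\theta>0$ fixed. The condition $D/\varepsilon\in\mathbb A$ is monotone in $\varepsilon$. It therefore suffices to show that it eventually fails for $\theta<1$ and eventually holds for $\theta>1$.

*Lower bound.* Reeb and Wolf (2015, Theorems 1 and 2) prove that distributions on $c$ points satisfy
$$\mathrm{KL}(p'\|p)\ge N\big(e^{\Delta/N}-1\big)-\Delta,\qquad\Delta=\mathsf H(p')-\mathsf H(p).$$
Apply this to $p=F(t_j)$ and $p'=F(t_k)$. By (10),
$$t_j(q_j-q_k)=-\Delta-\mathrm{KL}(p'\|p)\le N(1-e^{\Delta/N}).$$
If $D/\varepsilon\in\mathbb A$, Jensen's inequality gives
$$1-\frac{D_{kj}}{\varepsilon N}\ge\exp\frac{\mathbb EH(q_k)-\mathbb EH(q_j)}N .$$
Take logarithms and sum around $C$:
$$0\le\sum_{e\in C}\ln\Big(1-\frac{D_e}{\varepsilon N}\Big)=\frac\delta{\varepsilon N}-\frac{S+o(1)}{2\varepsilon^2N^2}=\frac{(\theta-1)S+o(1)}{2\varepsilon^2N^2}.$$
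This eventually fails if $\theta<1$.

*Upper bound.* Let $\theta>1$. Increase every edge of $D^\circ$ outside $C$ slightly and apply (6). This gives $u^\circ$ with $u_j^\circ-u_k^\circ\ge D^\circ_{kj}$, strictly outside $C$. On $C$ equality must hold, since $C$ has weight zero.

Choose a probability vector $\pi$ on $C$ with $\pi_e>(D_e^\circ)^2/(\theta S)$. The numbers $D_e+\delta\pi_e$ sum to zero on $C$. Hence there is $u=u^\circ+o(1)$ with $u_j-u_k=D_{kj}+\delta\pi_{kj}$ on $C$.

Let $\bar q$ attain the maximum defining $N$. Then $H'(\bar q)>0$ and $N=-H'(\bar q)^2/H''(\bar q)$. Define $q_j$ near $\bar q$ by $H(q_j)=H(\bar q)+u_j/\varepsilon$, and put $t_j=H'(q_j)$. Taylor's theorem gives, on edges between victims,
$$\varepsilon t_j(q_j-q_k)=u_j-u_k-\frac{(u_j-u_k)^2+o(1)}{2N\varepsilon}.$$
On $C$, the right side equals $D_e+\delta\big(\pi_e-(D_e^\circ)^2/(\theta S)+o(1)\big)$, which is eventually at least $D_e$. On other edges between victims, it tends to $u_j^\circ-u_k^\circ>D^\circ_{kj}$. On edges from the root, $\varepsilon t_jq_j\to\infty$. Hence $D/\varepsilon\in\mathbb A$ eventually. ∎

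### A.4 Remaining claims

We use the following identity, obtained by reindexing the sum around a cycle $C$:
$$\sum_{k\to j\in C}\langle w_j,g_j-g_k\rangle=\sum_{k\to j\in C}\langle g_k,w_k-w_j\rangle. \tag{12}$$
If the $g_k$ are subgradients of one strictly convex function $f$ at distinct points $w_k$, each term on the right exceeds $f(w_k)-f(w_j)$. The sum is then positive.

**Proof of Theorem 5.** (a) Relabel the victims so that every arc $k\to j$ has $k<j$. Put $B_{0j}=\langle w_j,\nabla L_j(0)\rangle$ and $D^\circ_{kj}=\eta^jB_{kj}$. Any cycle enters its smallest vertex $j$ through an edge with $B_{kj}<0$, so its weight is $\eta^j(B_{kj}+O(\eta))$. Fix $\eta>0$ so small that all cycles are negative.

By Lemma 2, $D^\circ/\varepsilon_1\in\operatorname{int}\mathbb A$ for some $\varepsilon_1$. The targets $s\eta^kw_k$ have weights $D(s)$ with $D(s)/s\to D^\circ$ as $s\downarrow0$. For small $s$, all cycles of $D(s)$ are therefore negative, and $\tau(D(s))\le s\varepsilon_1<\varepsilon$. Apply Theorem 1(c).

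(b) Put $\tilde w_k=s_kw_k$. Since $L_k-L_1$ is affine, the edge weights for these targets are
$$s_jB_{kj}+\langle\tilde w_j,\nabla L_1(\tilde w_j)-\nabla L_1(\tilde w_k)\rangle .$$
Around a cycle of arcs, the first terms are nonnegative, and the second terms have a positive sum by (12). Apply Theorem 1(a) and (b). ∎

**Proof of Proposition 1.** By Lemma 2, $D/\varepsilon'$ stays in $\mathbb A$ when all its entries are increased slightly. The proof of Theorem 2 then makes step 1 feasible.

After step 2, the remaining gradient tuple $r$ satisfies $\mathcal D(r)<0$ entrywise. It is thus interior to the cone generated by the finitely many limits from (7)–(9), and is a combination of all of them with positive coefficients. These limits span the whole space. For large $R$ we may therefore replace them by the vectors $\Gamma(x)/R$, changing the coefficients by $o(1)$. The masses are these coefficients divided by $R$, so they total $O(1/R)$.

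For the second claim, Lemmas 2 and 3 give $g/\varepsilon\in\operatorname{int}\mathbb G$. The map $\Gamma$ is smooth in $x$, and the ranges of its derivatives together span the whole space. Otherwise, some nonzero linear functional of $\Gamma$ would be constant in $x$ for each label. It would then vanish identically, since $\Gamma=0$ at $x=0$, and $\mathbb G$ would have empty interior.

Choose finitely many data points whose derivative ranges span. Since $g/\varepsilon$ is interior, it is a finite convex combination $\sum_i\pi_i\Gamma(z_i)$ of data points $z_i$ that gives the chosen points positive weight. By the implicit function theorem, the same sum can be obtained for all nearby weights by moving the features. For large $n$, use the weights $\lfloor\varepsilon n\pi_i\rfloor/(\varepsilon n)$. ∎

**Proof of Remark 1.** The cycle condition and the condition $D/\varepsilon\in\operatorname{int}\mathbb A$ are open in the targets. Independent tuples are dense when $K\le d$. This proves the first claim.

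For the second, let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors with sum zero, and take the six targets $a_i$ and $-a_i/8$. The strictly convex function
$$f(w)=\max_i\langle-a_i,w\rangle+\|w\|^2/20$$
has the subgradient $\frac35a_i$ at $a_i$, and the subgradient $-\frac{81}{80}a_i$ at $-a_i/8$. Let the clean gradients be the negatives of these vectors. By (12), all cycles are negative.

If the targets were reachable, the convex function $P(w)=\varepsilon\,\mathbb E\,l(w^\top x)$ would have the same six subgradients as $f$. Subtract a constant so that $P(0)=0$. Convexity gives
$$P(a_i)\le\tfrac35,\qquad P(-a_i/2)\ge P(-a_i/8)+\tfrac38,\qquad\sum_iP(-a_i/8)\ge0 .$$
Popoviciu's inequality states that $\sum_i\phi(t_i)+3\phi(0)\ge2\sum_i\phi(-t_i/2)$ whenever $\phi:\mathbb R\to\mathbb R$ is convex and $t_1+t_2+t_3=0$. Apply it with $\phi=l$ and $t_i=a_i^\top x$, and average over $x$. We obtain
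$$\tfrac95\ge\sum_iP(a_i)\ge2\sum_iP(-a_i/2)\ge\tfrac94,$$
a contradiction. ∎
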